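# Rates of convergence of dyadic histograms: a cell-by-cell proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klemelä showed that a histogram whose dyadic partition minimizes a complexity penalized $L_2$ criterion attains the minimax rate, up to a logarithm, over anisotropic Besov balls of bounded densities. We give a short and self-contained proof of this theorem. After adding a term which does not depend on the partition, the criterion can be compared with the loss separately on each cell. Two scalar deviation bounds per cell then give an oracle inequality, and a stopping rule supplies a good partition. The proof needs neither a series representation of the estimator nor a concentration inequality for suprema of empirical processes. It also gives a penalty constant which is explicit and does not depend on the dimension.

**Mathematics Subject Classification:** 62G07

**Key Words:** anisotropic smoothness, dyadic CART, histogram, oracle inequality.

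**Short title:** Dyadic histograms cell by cell

# 1 Introduction

A dyadic histogram estimates a density on the unit cube by halving rectangles recursively and counting the observations in the resulting cells. The data decide where to halve and in which direction, and each cell is charged a fixed penalty. Theorem 1 of Klemelä (2006), see also Klemelä (2009), bounds the mean integrated squared error of this estimator by a constant times $(\log n/n)^{2\sigma/(2\sigma+1)}$, over Besov balls with anisotropic smoothness index $\sigma$. We prove that theorem for the same estimator, the same classes, and the whole range of parameters.

The original proof first identifies the histogram with a series estimator in an empirically chosen Haar basis. It obtains an oracle inequality from Talagrand's inequality for weighted empirical processes, a union bound over the subsets of a dictionary, and a separate bound for the supremum norm of the estimator. It then bounds the error of Haar approximation, and shows that little is lost when the retained coefficients must form a tree.

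Our main simplification is in the oracle inequality. The usual argument compares two histograms directly. Their difference is constant on the cells of the common refinement of their partitions, and this refinement can be large: $k$ horizontal and $k$ vertical strips give $k^2$ cells. We compare each histogram with the true density instead. The criterion and the loss then become sums over the cells of a single partition, and the contribution of a cell does not depend on the rest of the partition. Thus it suffices to control two sample means for each of the $O(n)$ possible cells.

For the approximation error we choose the splitting directions by sorting the multiples of the smoothness indices, and we halve a cell as long as its squared bias exceeds the penalty. This produces a tree by construction. The tools of the whole proof are Chernoff's bound, Hölder's inequality, the $L_2$ convergence of step function approximations, and geometric series.

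The closest earlier work, and the ideas we take from it, are as follows.

1. *Dyadic CART and dyadic histograms.* Donoho (1997) introduced the method for bivariate regression, together with the best basis analysis which Klemelä extended to densities. Both use grids adapted to the anisotropy, and our inequality (14) is a version of their bound for Haar coefficients. Akakpo (2012) dispensed with wavelets, treated piecewise polynomials, and removed the logarithm from the rate by using a more refined penalty. Her results are stronger in these respects, but they concern a different estimator. Also, for $1<p<2$ her approximation theorems take the third Besov index to be $p$, whereas here it is $\infty$.

2. *Oracle inequalities for trees.* Bounding deviations leaf by leaf is an idea from classification; see Mansour and McAllester (2000) and Scott and Nowak (2006). Separating a chi-square term from a term linear in the bias is standard in model selection; see Massart (2007, Chapter 7). We combine the two by making this separation inside each cell. Other oracle inequalities for optimal trees are given by Blanchard, Schäfer, Rozenholc and Müller (2007), by Chatterjee and Goswami (2021) for regression on a lattice, and by Xu, Ghosh and Tan (2026), who use localized Rademacher complexities for regression and classification with random design.

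3. *Adaptive approximation.* Subdividing until the local error is below a threshold goes back to Birman and Solomjak (1967) and DeVore and Yu (1990). Akakpo (2012) applied this rule to anisotropic grids. The passage from coefficients to sums over subtrees, which we use in Lemma 2, is familiar from tree approximation; see Cohen, Dahmen, Daubechies and DeVore (2001).

No result of these papers is assumed below. Section 2 defines the estimator and decomposes its criterion over cells. Section 3 states the theorem and proves it from the oracle inequality, whose proof is in Appendix A.

# 2 Estimator

## 2.1 Dyadic histogram

The observations $X^1,\dots,X^n$ are independent, with a common bounded density $f$ on the unit cube. Boundaries have probability zero, so we work with $R_0=[0,1)^d$ and half-open rectangles. For a rectangle $R$ we write $|R|$ for its volume, $I_R$ for its indicator, and $n_R$ for the number of observations in it. The natural logarithm is denoted by $\log$.

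**Definition 1** (Dyadic partitions.) *Let $J=(J_1,\dots,J_d)$ be a vector of nonnegative integers. The collection $\mathbb P(J)$ consists of the partitions obtained from $\{R_0\}$ by repeatedly halving a cell in a coordinate direction, with at most $J_l$ halvings in direction $l$ on the way from $R_0$ to any cell.*

The histogram on a partition $\mathcal P$ and its complexity penalized error are

$$
\hat f(\cdot,\mathcal P)=\sum_{R\in\mathcal P}\frac{n_R}{n|R|}\,I_R,
\qquad
COPERR_n(\mathcal P,\alpha)=\sum_{R\in\mathcal P}\left(\alpha-\frac{n_R^2}{n^2|R|}\right).
$$

The criterion is the sum of the penalty $\alpha\cdot\#\mathcal P$ and the empirical risk $\|g\|_2^2-2n^{-1}\sum_i g(X^i)$ of $g=\hat f(\cdot,\mathcal P)$.

**Definition 2** (Dyadic histogram.) *Let $\hat{\mathcal P}$ be any minimizer of $COPERR_n(\cdot,\alpha)$ over $\mathbb P(J)$. The dyadic histogram is $\hat f_{n,\alpha}=\hat f(\cdot,\hat{\mathcal P})$.*

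## 2.2 Decomposition over cells

Write $\nu_n(g)=n^{-1}\sum_{i=1}^n g(X^i)-\int gf$. For a rectangle $R$ let $f_R=|R|^{-1}\int_R f$ and $g_R=(f-f_R)I_R$. The squared bias, the stochastic error, and the cost of $R$ are

$$
b(R)=\|g_R\|_2^2,\qquad
v(R)=\frac{\nu_n(I_R)^2}{|R|},\qquad
c(R)=b(R)+2\nu_n(g_R)-v(R)+\alpha .
\tag{1}
$$

**Lemma 1** *For every $\mathcal P\in\mathbb P(J)$,*

$$
\|f-\hat f(\cdot,\mathcal P)\|_2^2=\sum_{R\in\mathcal P}\big(b(R)+v(R)\big).
\tag{2}
$$

*Moreover, $\hat{\mathcal P}$ minimizes $\sum_{R\in\mathcal P}c(R)$ over $\mathcal P\in\mathbb P(J)$.*

*Proof.* On $R$ the histogram takes the value $n_R/(n|R|)=f_R+\nu_n(I_R)/|R|$. This gives (2), because $\int g_R=0$. It also gives

$$
\alpha-\frac{n_R^2}{n^2|R|}=\alpha-f_R^2|R|-2f_R\,\nu_n(I_R)-v(R).
$$

Adding $\int_R f^2+2\nu_n(fI_R)$ turns the right side into $c(R)$. Hence

$$
\sum_{R\in\mathcal P}c(R)=COPERR_n(\mathcal P,\alpha)+\|f\|_2^2+2\nu_n(f),
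$$

and the last two terms do not depend on $\mathcal P$. □

# 3 Rates of convergence

Fix $s\in(0,1]^d$, $p\in[1,\infty]^d$, $0<L<\infty$ and $1\le B_\infty<\infty$. (No density on the unit cube has a bound below one.) Let $\mathcal F$ be the set of densities $f$ on the unit cube such that $f\le B_\infty$ and

$$
\|D_h^lf\|_{L_{p_l}(A_h^l)}\le Lh^{s_l},\qquad 0<h<1,\quad l=1,\dots,d.
\tag{3}
$$

Here $D_h^lf(x)=f(x+he_l)-f(x)$, $e_l$ is the $l$th unit vector, and $A_h^l=\{x\in R_0:x_l<1-h\}$.

**The result.** Put

$$
\sigma=\Big(\sum_{l=1}^d s_l^{-1}\Big)^{-1},\qquad
r=\frac{\sigma}{2\sigma+1},\qquad
q=\min\{2,p_1,\dots,p_d\},\qquad
\beta=\sigma+\frac12-\frac1q .
$$

The estimator is used with $J=J_n$ and $\alpha=\alpha_n$, where

$$
J_{n,l}=\Big\lceil\frac{\sigma}{s_l}\,a\log_2n\Big\rceil,
\qquad
\alpha_n=CB_\infty\frac{\log n}{n}.
\tag{4}
$$

**Theorem 1** *Suppose that $\beta>0$, $r/\beta\le a<1$, and $C\ge48$. Then*

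$$
\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{2r}\sup_{f\in\mathcal F}E_f\|f-\hat f_{n,\alpha_n}\|_2^2<\infty .
$$

**Remark 1** (Comparison of the assumptions.) We have $\beta=\min_l\{\sigma-(1/p_l-1/2)_+\}$. Thus conditions (29) and (30) of Klemelä (2006) say exactly that $\beta>0$ and $r/\beta<a<1$, and Theorem 1 contains his theorem.

**Remark 2** (The fineness parameter.) The condition $a\ge r/\beta$ may be replaced by $a\ge1/(1+q\beta)$; see the end of Section 3.1.2. Consequently there is an admissible $a<1$ whenever $\beta>0$. This includes region $B$ in Figure 1 of Klemelä (2006), which the original theorem does not cover.

## 3.1 Proof of Theorem 1

We first assemble the proof from three steps. Step 1 is proved in Appendix A, and Steps 2 and 3 in Sections 3.1.1 and 3.1.2. All $O$-terms are uniform over $f\in\mathcal F$. Define the penalized approximation error

$$
K(\mathcal P,\alpha)=\sum_{R\in\mathcal P}\big(b(R)+\alpha\big).
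\tag{5}
$$

**Step 1.** *(Oracle inequality.)* By (4), $2^{J_{n,1}+\dots+J_{n,d}}\le2^dn^a$. Since $a<1$, this is at most $n/(3\log n)$ for large $n$. Theorem 2 then gives

$$
E_f\|f-\hat f_{n,\alpha_n}\|_2^2\le3\min_{\mathcal P\in\mathbb P(J_n)}K(\mathcal P,\alpha_n)+O(n^{-1}).
\tag{6}
$$

**Step 2.** *(Bias on a sequence of grids.)* We construct partitions $\mathcal G_0=\{R_0\},\mathcal G_1,\mathcal G_2,\dots$, each obtained by halving all cells of the previous one, such that

$$
\sum_{R\in\mathcal G_m}b(R)^{q/2}\le\Lambda\,2^{-mq\beta}\quad\text{for all } m\ge0,
\qquad \Lambda=\frac{L^q}{1-2^{-q\beta}} .
\tag{7}
$$

We also find a level $M=M_n$ such that

$$
\mathcal G_M\in\mathbb P(J_n),\qquad 2^{-M}\le2^dn^{-a}.
\tag{8}
$$

**Step 3.** *(Stopping rule.)* From (7) and (8) we obtain, for every $\alpha>0$,

$$
\min_{\mathcal P\in\mathbb P(J_n)}K(\mathcal P,\alpha)
\le\alpha+\Big(2+\frac{\Lambda}{1-2^{-q\beta}}\Big)\alpha^{2r}+\sum_{R\in\mathcal G_M}b(R).
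\tag{9}
$$

To conclude, note that $x\mapsto x^{q/2}$ is subadditive, because $q\le2$. Hence (7), (8) and $a\beta\ge r$ give

$$
\sum_{R\in\mathcal G_M}b(R)\le\Lambda^{2/q}\,2^{-2M\beta}=O(n^{-2a\beta})=O(n^{-2r}).
\tag{10}
$$

Since $2r<1$, inequalities (6), (9) and (10) show that the risk is $O((\log n/n)^{2r})$, as claimed.

### 3.1.1 Step 2

**The grids.** Consider the pairs $(i,l)$ with $i\in\{1,2,\dots\}$ and $l\in\{1,\dots,d\}$. The pair $(i,l)$ stands for the $i$th halving in direction $l$. For $t\ge0$,

$$
\#\{(i,l):is_l\le t\}=\sum_{l=1}^d\lfloor t/s_l\rfloor\in[\,t/\sigma-d,\ t/\sigma\,].
\tag{11}
$$

List the pairs as $(i_0,l_0),(i_1,l_1),\dots$ in nondecreasing order of $is_l$, breaking ties arbitrarily. Obtain $\mathcal G_{m+1}$ by halving every cell of $\mathcal G_m$ in direction $l_m$. Then $\mathcal G_m$ has $2^m$ cells of volume $2^{-m}$, and their halves have width $2^{-i_m}$ in direction $l_m$. Every pair occurs in the list, so the diameters of the cells tend to zero. Taking $t=i_ms_{l_m}$ in (11) shows that

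$$
i_ms_{l_m}\ge\sigma m .
\tag{12}
$$

Let $M$ be the count in (11) for $t=\sigma a\log_2n$. Then $M\ge a\log_2n-d$, and the first $M$ pairs make $\lfloor t/s_l\rfloor\le J_{n,l}$ halvings in direction $l$. This proves (8).

**Lemma 2** *If $f\in\mathcal F$ and $\beta>0$, then (7) holds.*

*Proof.* The sets $A_h^l$ have volume at most one and $q\le p_l$. Thus (3) remains true with $q$ in place of each $p_l$.

Fix $m$ and write $l=l_m$, $h=2^{-i_m}$. A cell $R\in\mathcal G_m$ has halves $R'$ and $R''=R'+he_l$. The formula $b(R)=\int_Rf^2-|R|^{-1}(\int_Rf)^2$, applied to these three rectangles, gives

$$
b(R)=b(R')+b(R'')+\theta_R^2,\qquad
\theta_R=|R|^{-1/2}\int_{R'}D_h^lf .
\tag{13}
$$

By Hölder's inequality, $|\theta_R|^q\le|R|^{q/2-1}\int_{R'}|D_h^lf|^q$. The halves $R'$ are disjoint subsets of $A_h^l$, and $h^{s_l}\le2^{-m\sigma}$ by (12). Therefore

$$
\sum_{R\in\mathcal G_m}|\theta_R|^q\le2^{m(1-q/2)}L^q\,2^{-mq\sigma}=L^q\,2^{-mq\beta}.
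\tag{14}
$$

Next, $\sum_{Q\in\mathcal G_k}b(Q)$ is the squared $L_2$ distance from $f$ to the functions which are constant on the cells of $\mathcal G_k$. It tends to zero as $k\to\infty$, because the diameters tend to zero and uniformly continuous functions are dense in $L_2(R_0)$. Iterating (13) thus gives

$$
b(R)=\sum_{k\ge m}\ \sum_{Q\in\mathcal G_k,\ Q\subset R}\theta_Q^2,\qquad R\in\mathcal G_m .
$$

By the subadditivity of $x\mapsto x^{q/2}$ and (14),

$$
\sum_{R\in\mathcal G_m}b(R)^{q/2}
\le\sum_{k\ge m}\sum_{Q\in\mathcal G_k}|\theta_Q|^q
\le L^q\sum_{k\ge m}2^{-kq\beta}=\Lambda\,2^{-mq\beta}.
\qquad\square
$$

### 3.1.2 Step 3

**Proof of (9).** Start from $R_0$. Replace a current cell $R\in\mathcal G_m$ by its two halves in $\mathcal G_{m+1}$ whenever $m<M$ and $b(R)>\alpha$. By (8), the final partition $\mathcal P$ belongs to $\mathbb P(J_n)$.

The size of $\mathcal P$ is one plus the number of halved cells. Thus $K(\mathcal P,\alpha)$ equals $\alpha$, plus $\alpha$ for each halved cell, plus $b(R)$ for each final cell. At levels $m<M$, a cell of either kind contributes exactly $\min\{b(R),\alpha\}$. Hence

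$$
K(\mathcal P,\alpha)\le\alpha+\sum_{m<M}\sum_{R\in\mathcal G_m}\min\{b(R),\alpha\}+\sum_{R\in\mathcal G_M}b(R).
$$

Put $u=\alpha^{-1/(2\sigma+1)}$, so that $\alpha u=\alpha^{2r}$ and $\alpha^{-q/2}=u^{1+q\beta}$. In the double sum, the levels with $2^m\le u$ contribute at most $\alpha\sum_{2^m\le u}2^m\le2\alpha^{2r}$. At the other levels we use $\min\{b,\alpha\}\le\alpha^{1-q/2}b^{q/2}$ and (7). They contribute at most

$$
\Lambda\,\alpha^{1-q/2}\sum_{2^m>u}2^{-mq\beta}
\le\frac{\Lambda\,\alpha^{1-q/2}u^{-q\beta}}{1-2^{-q\beta}}
=\frac{\Lambda\,\alpha^{2r}}{1-2^{-q\beta}} .
$$

This proves (9). □

**Proof of Remark 2.** The lower bound on $a$ was used only in (10). For $R\in\mathcal G_M$ we have $b(R)\le B_\infty^22^{-M}$, so (7) and (8) also give

$$
\sum_{R\in\mathcal G_M}b(R)\le\big(B_\infty^22^{-M}\big)^{1-q/2}\Lambda\,2^{-Mq\beta}
=B_\infty^{2-q}\Lambda\,2^{-Mq\sigma}=O(n^{-aq\sigma}).
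$$

This is $O(n^{-2r})$ when $a\ge2r/(q\sigma)=1/(1+q\beta)$. □

# A Oracle inequality

## A.1 Statement

The following bound requires no smoothness or continuity of the density.

**Theorem 2** *Let $f\le B_\infty$ be a density on $R_0$, let $n\ge2$, and put $N=2^{J_1+\dots+J_d}$. If $N\le n/(3\log n)$ and $\alpha\ge48B_\infty(\log n)/n$, then*

$$
E_f\|f-\hat f_{n,\alpha}\|_2^2\le3\min_{\mathcal P\in\mathbb P(J)}K(\mathcal P,\alpha)+\frac{2^{d+3}B_\infty}{n},
$$

*with $K$ as in (5).*

## A.2 Proof of Theorem 2

Write $B=B_\infty\ge1$ and $\delta=12B(\log n)/n$. The assumptions say that $\alpha\ge4\delta$ and $\delta N\le4B$.

**A scalar deviation bound.** For any fixed function $g$ with $|g|\le4B$,

$$
P\Big(|\nu_n(g)|>\tfrac14\|g\|_2^2+\delta\Big)\le2n^{-3}.
\tag{15}
$$

Indeed, $Y=g(X^1)/(4B)$ satisfies $|Y|\le1$ and $EY^2\le\|g\|_2^2/(16B)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{Y}\le\exp(EY+EY^2)$. By independence,

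$$
E\exp\Big\{\frac n{4B}\Big(\nu_n(g)-\tfrac14\|g\|_2^2\Big)\Big\}\le1 .
$$

Markov's inequality bounds the upper tail by $\exp\{-n\delta/(4B)\}=n^{-3}$. The same argument for $-g$ completes the proof of (15).

**Two functions for each cell.** At most $\prod_l(2^{J_l+1}-1)\le2^dN\le2^dn$ rectangles occur as cells of partitions in $\mathbb P(J)$, and each has volume at least $1/N$. For each such $R$ apply (15) to

$$
g_R\qquad\text{and}\qquad\varphi_R=2\,(\delta/|R|)^{1/2}I_R .
$$

This is allowed, since $|g_R|\le B$ and $|\varphi_R|\le2(\delta N)^{1/2}\le4B$. Note that $\|\varphi_R\|_2^2=4\delta$ and $\nu_n(\varphi_R)^2=4\delta\,v(R)$. By the union bound there is an event $\Omega$, with $P(\Omega^c)\le2^{d+2}n^{-2}$, on which every cell satisfies

$$
|\nu_n(g_R)|\le\tfrac14b(R)+\delta,\qquad v(R)\le\delta .
\tag{16}
$$

**Comparison of cost and loss.** Insert (16) into the definition (1) of $c(R)$. This gives $\frac12b(R)-3\delta+\alpha\le c(R)\le\frac32b(R)+2\delta+\alpha$. Since $\alpha\ge4\delta$ and $v(R)\le\delta$, it follows that on $\Omega$

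$$
\tfrac12\big(b(R)+v(R)\big)\le c(R)\le\tfrac32\big(b(R)+\alpha\big).
$$

By Lemma 1 we therefore have, on $\Omega$ and for every $\mathcal P\in\mathbb P(J)$,

$$
\|f-\hat f_{n,\alpha}\|_2^2\le2\sum_{R\in\hat{\mathcal P}}c(R)\le2\sum_{R\in\mathcal P}c(R)\le3K(\mathcal P,\alpha).
$$

Finally, $f$ and $\hat f_{n,\alpha}$ are densities bounded by $B$ and $N$, respectively. Hence for every sample

$$
\|f-\hat f_{n,\alpha}\|_2^2\le\|f\|_2^2+\|\hat f_{n,\alpha}\|_2^2\le B+N\le2Bn .
$$

The event $\Omega^c$ thus contributes at most $2^{d+3}B/n$ to the expectation. □
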